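# The Price of Ignoring History in Sequential Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-Markovian policies bring no advantage under a monotone, contractive recursive criterion. We prove an exact quantitative converse for deterministic policies that must serve all initial states of a finite problem at once. The worst-case loss of stationary policies equals the infimum of the errors with which the criterion can be represented by a monotone recursion on a linearly ordered set. This holds for every criterion on terminating problems, and for every continuous criterion on infinite-horizon problems whose one-step data lie in a compact set. Markovian policies obey the analogous identity. Consequently, the loss is the same for minimization and maximization, and it does not grow when an opponent is added. In the continuous case, stationary policies lose nothing exactly when the criterion is a uniform limit of monotonically rescaled values of monotone sup-norm contractions.

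## 1 Introduction

A controller is much easier to build if it can ignore the past. Consider a rover that crosses an acyclic network of tracks and receives a shock $c>0$ on each leg. Let its wear $S$ be the sum of the $K$ largest shocks. When $K=1$, or when $K$ exceeds the length of every route, dynamic programming gives a table of directions that is optimal from every starting point. In between, the best turn at a junction may depend on the shocks already received. One can nevertheless run dynamic programming with the surrogate recursion

$$v\ \longmapsto\ \max\{v,\ c+(1-1/K)v\}.$$

Its value on any route satisfies $v\le S\le(2-1/K)v$, so the resulting table is optimal within the factor $2-1/K$. Could a table obtained by some other method have a better guarantee? We show that it could not, and that this reflects a general fact: the best guarantee available to stationary policies is the best guarantee available from a single monotone recursion.

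Denardo [4] and Bertsekas [2] based dynamic programming on monotonicity and contraction. Szepesvári [9] brought non-Markovian policies into this framework. He proved that, for a monotone, continuous contraction, a stationary policy that is greedy for the solution of the Bellman equation is optimal among all policies. These are sufficient conditions. They leave open how far they are necessary, and what is lost when they fail.

The converse results known to us concern exact optimality. Gimbert and Zielonka [5, 6] showed that both players of a game have optimal stationary strategies if this is so in all one-player minimization problems and all one-player maximization problems. Bouyer et al. [3] extended this to a prescribed finite memory. Ohlmann [8] characterized positionality on infinite game graphs, for objectives with a neutral letter, by monotone ordered graphs. For continuous payoffs on infinite words, Kozachinskiy [7] proved that positionality is equivalent to a monotonicity property. He represented such payoffs by maps of one variable that contract a specially constructed metric. More recently, Xu [11] studied when an evaluation of reward streams has an exact recursion, and Benyamine et al. [1] characterized the existence of uniformly optimal stationary policies in robust and ambiguity-averse models.

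Our main result, Theorem 2.9, identifies the loss itself. It assumes no linearity or convexity, and the identity contains no factor depending on the horizon or the number of states. It covers arbitrary criteria in terminating problems and continuous criteria over an infinite horizon. It applies to stationary policies, to Markovian policies, and to policies driven by a prescribed filter. In these settings it gives an approximate version of the one-to-two-player theorems, with no increase of the error and with a hypothesis on minimization alone (Corollary 2.11). Theorem 2.14 then shows that, among continuous criteria, the contractive models of [9] account for every case of zero loss, up to monotone rescaling and uniform limits.

Throughout, policies are deterministic. As in [9], one policy has to perform well from all initial states.

## 2 Results

**Notation.** We write $s^+=\max(s,0)$. A *chain* is a linearly ordered set. Products are ordered coordinatewise, and *monotone* means non-decreasing. We use Tarski's theorem [10] in the following form. A monotone self-map $\Phi$ of a complete lattice has a least fixed point, which lies below every $u$ with $\Phi u\le u$. It also has a greatest fixed point, which lies above every $u$ with $\Phi u\ge u$.

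Let $\Sigma$ be a set of *labels*, each with a finite arity $k=k(\sigma)\ge0$. A *tree* $z=\sigma(z_1,\dots,z_k)$ consists of a root label and $k$ subtrees, and may be infinite. Its nodes are words $w$. The root is the empty word $\emptyset$, and the children of $w$ are $w1,\dots,wk$. The label at $w$ is $z(w)$ and the subtree at $w$ is $z_w$. Two trees *agree to depth $n$* if they have the same labels at all nodes of length less than $n$.

**Sequential Decision Problems.** A label describes one step of a process, and a tree describes everything that may happen under a policy.

DEFINITION 2.1 *A* criterion *is a function $\varphi:Z\to\mathbb R$ in one of two settings.*

- *(T) Terminating: $Z$ is the set of finite trees, assumed non-empty, and $\varphi$ is arbitrary.*
- *(C) Continuing: $\Sigma$ is a compact metric space, all labels have the same arity $k\ge1$, $Z$ is the set of all trees with the product topology, and $\varphi$ is continuous.*

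DEFINITION 2.2 *A* problem *has a finite set $\mathcal X$ of states and a finite non-empty set $\mathcal A(x)$ of actions in each state. Each action has a label $\sigma$ and successors $y_1,\dots,y_{k(\sigma)}\in\mathcal X$. In setting (T) the successor relation must be acyclic. A* policy *chooses an action as a function of the initial state, the earlier actions and the branches followed so far.*

Unfolding a policy from a state $x$ gives a tree. Let $W(x)$ be the set of all trees obtained in this way, and put

$$v^*(x)=\inf_{z\in W(x)}\varphi(z).$$

A policy may continue differently on different branches. Hence $\sigma(z_1,\dots,z_k)\in W(x)$ whenever some action at $x$ has label $\sigma$ and successors $y_i$ with $z_i\in W(y_i)$.

EXAMPLE 2.3 For Markovian decision problems with at most $k$ outcomes per action and costs in $[0,1]$, let a label list the probabilities and costs of the outcomes. Setting (C) then contains the expected discounted cost and the recursive $L^p$ criteria of [9]. It also contains the variance and the conditional value-at-risk of the total discounted cost, and the expected cost under any summable sequence of discount weights. After a terminal label is added, setting (T) contains every functional of the distribution of the total cost, including quantiles.

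**Objectives.** We measure the effect of restricting what a policy remembers.

DEFINITION 2.4 *A* filter *consists of a set of filter states $q$, an initial state $q_0$, and an update rule. The rule gives the next filter state from $q$, the current label $\sigma$ and the branch $i$. We denote this next state by $q^i$ when $\sigma$ is understood. In setting (C) we require that $\Sigma$ can be split into finitely many sets on each of which the rule does not depend on $\sigma$.*

*A* filter policy *is a map $\pi(q,x)\in\mathcal A(x)$. The tree it generates from $(q,x)$ is denoted by $z_\pi(q,x)$.*

The one-state filter gives the stationary policies. The *clock*, with $q_0=0$ and $q^i=q+1$, gives the Markovian policies. A filter is fixed from now on.

DEFINITION 2.5 *The* price *of the filter is*

$$\delta(\varphi)=\sup_{\text{problems}}\ \min_{\pi}\ \max_{x\in\mathcal X}\ \big[\varphi(z_\pi(q_0,x))-v^*(x)\big],$$

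*where $\pi$ ranges over filter policies. We write $\delta_s$ for the price of the one-state filter and $\delta_m$ for that of the clock.*

The minimum exists. In (T) the sets $W(x)$ are finite. In (C) the filter policies form a compact product of finite sets, on which $\pi\mapsto z_\pi(q_0,x)$ is continuous. Multiplicative guarantees for a positive criterion are covered by taking its logarithm.

**Recursive Models.** A model is chosen once for the criterion and the filter. It does not depend on the problem.

DEFINITION 2.6 *A* model *consists of chains $L_q$ and monotone maps*

$$Q_{q,\sigma}:L_{q^1}\times\dots\times L_{q^k}\to L_q,\qquad g:L_{q_0}\to\mathbb R.$$

*In (C) each chain must be finite or a compact real interval.*

*Running the filter from $q_0$ assigns a filter state $q(w)$ to each node of a tree $z$. An* evaluation *of $z$ is a family $u(w)\in L_{q(w)}$ satisfying, at every node,*

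$$u(w)=Q_{q(w),z(w)}\big(u(w1),\dots,u(wk)\big).\tag{1}$$

*The model is an* $\varepsilon$-model *of $\varphi$ if every evaluation of every $z\in Z$ satisfies*

$$\varphi(z)\le g(u(\emptyset))\le\varphi(z)+\varepsilon.\tag{2}$$

*It is* contractive *with index $\gamma<1$ if all $L_q$ are the same compact interval and all $Q_{q,\sigma}$ are $\gamma$-Lipschitz in the sup-norm.*

After a shift of $g$, condition (2) says that the model is within uniform distance $\varepsilon/2$ of $\varphi$. Evaluations exist by induction in (T) and by Tarski's theorem in (C). They are unique in (T) and in contractive models.

For the one-state filter, a contractive model equips every problem with the cost propagation operator

$$(\mathcal Qf)(x,a)=Q_\sigma(f(y_1),\dots,f(y_k)).$$

With its arguments clipped to the interval, this is a monotone, continuous contraction of the kind studied in [9].

The sufficiency of a model is the usual verification argument. We give it with an opponent present.

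DEFINITION 2.7 *A* game *is defined like a problem, except that each action $a$ of the minimizer is followed by a reply $b$ of a maximizer, chosen from a finite non-empty set. The label and the successors depend on $(a,b)$. Strategies may use the whole history. Filter strategies have the form $\alpha(q,x)$ and $\beta(q,x,a)$. A pair of strategies generates a tree $z_{\alpha,\beta}(x)$, with the filter started at $q_0$.*

PROPOSITION 2.8 *Suppose that $\varphi$ has an $\varepsilon$-model. In every game the Bellman equation*

$$v(q,x)=\min_a\max_b\ Q_{q,\sigma}\big(v(q^1,y_1),\dots,v(q^k,y_k)\big)$$

*has a solution. If $\alpha$ and $\beta$ choose minimizing actions and maximizing replies for any solution $v$, then*

$$\varphi(z_{\alpha,\beta'}(x))\le\varphi(z_{\alpha',\beta}(x))+\varepsilon\tag{3}$$

*for all states $x$ and all strategies $\alpha',\beta'$. In particular, $\delta(\varphi)\le\varepsilon$.*

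*Proof.* A solution exists by backward induction in (T) and by Tarski's theorem in (C). Attach to each node of $z_{\alpha,\beta'}(x)$ the value of $v$ at the corresponding pair of filter state and state. These values satisfy (1) with $\ge$ in place of equality. Hence some evaluation lies below them, and (2) gives

$$\varphi(z_{\alpha,\beta'}(x))\le g(v(q_0,x)).$$

On $z_{\alpha',\beta}(x)$ the same values satisfy (1) with $\le$. Some evaluation lies above them, so

$$g(v(q_0,x))\le\varphi(z_{\alpha',\beta}(x))+\varepsilon.$$

A problem is a game with one reply to each action, which gives the last claim. □

**The Price Equation.** The bound just obtained is always sharp.

THEOREM 2.9 *In both settings, and for every filter,*

$$\delta(\varphi)=\inf\{\varepsilon\ge0:\ \varphi\text{ has an }\varepsilon\text{-model}\}.\tag{4}$$

*In (T) the infimum is attained if it is finite. In (C) it is unchanged if the chains are required to be finite.*

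We shall extract the model from a good policy for one large problem. The idea of offering every subset of a set as a choice, and reading an order off a positional strategy, is taken from Ohlmann [8]. His argument uses an opponent who selects the subsets during play, and we have none. Instead we nest the subsets from the bottom up, and find many levels at which the policy reveals the same order.

Let $\Sigma'\subset\Sigma$ be finite, and in (C) fix $\sigma_0\in\Sigma'$. In (T) every tree is called *plain*. In (C) a tree is plain if all but finitely many of its labels equal $\sigma_0$.

A *classification* is a finite partition of the trees in $Z$ with labels in $\Sigma'$, with two properties:

- every class contains a plain tree;
- the class $[\sigma(z_1,\dots,z_k)]$ depends only on $\sigma$ and the classes $B_i=[z_i]$.

We denote the latter class by $\sigma(B_1,\dots,B_k)$. Given linear orders $\le_q$ on the classes, define

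$$Q_{q,\sigma}(A_1,\dots,A_k)=\max{}_{\le_q}\big\{\sigma(B_1,\dots,B_k):\ B_i\le_{q^i}A_i\text{ for all }i\big\}.\tag{5}$$

These maps are monotone whatever the orders are.

LEMMA 2.10 *Let $\delta=\delta(\varphi)<\infty$. For every classification and every $n\ge1$ there are orders $\le_q$ with the following property. Let $z$ be a tree over $\Sigma'$. Let $u$ satisfy (1), with the maps (5), at all nodes of length less than $n$. Then for every class $B\le_{q_0}u(\emptyset)$ there are trees $z',z''$ over $\Sigma'$ such that*

$$z'\text{ agrees with }z\text{ to depth }n,\qquad z''\in B,\qquad \varphi(z'')\le\varphi(z')+\delta.$$

*Proof.* We first build the problem. In (T) let $\mathcal X_0$ be empty. In (C) let $\mathcal X_0=\{*\}$, where $*$ has the single action $(\sigma_0,*,\dots,*)$. Put

$$O_r=\{(\sigma,y_1,\dots,y_k):\ \sigma\in\Sigma',\ y_i\in\mathcal X_r\},$$

$$\mathcal X_{r+1}=\mathcal X_0\cup\{\text{non-empty subsets of }O_r\}.$$

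The actions of a subset are its elements. The sets $\mathcal X_r$ and $O_r$ are finite and increase with $r$. Each $\mathcal X_r$ is a problem, and it is acyclic in (T).

By nesting singletons, every plain tree is generated by an action after which no further choice arises. Choose $r_*$ so that $O_{r_*}$ contains such an action for a tree of each class.

Let $F$ be the finite set of filter states reachable from $q_0$ in at most $n$ steps with labels in $\Sigma'$. Let $P$ be the number of ways to assign a linear order on the classes to each $q\in F$. Put $N=r_*+(n+1)P$. Choose a filter policy $\pi$ on $\mathcal X_N$ that loses at most $\delta$ from every state.

Next we read off the orders. The *$q$-class* of an action $(\sigma,y_1,\dots,y_k)$ is the class of the tree

$$\sigma\big(z_\pi(q^1,y_1),\dots,z_\pi(q^k,y_k)\big).$$

For $r_*\le r<N$ and $q\in F$, list $O_r$ in the order in which $\pi$ picks its elements:

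$$a_1=\pi(q,O_r),\qquad a_j=\pi\big(q,\ O_r\setminus\{a_1,\dots,a_{j-1}\}\big).$$

Every class occurs as a $q$-class in this list. Order the classes by first occurrence, earlier meaning smaller. If $a_j$ is the first action of $q$-class $B$, define the state

$$x_r(q,B)=\{a_j,a_{j+1},\dots\}\in\mathcal X_{r+1}.$$

It has two properties:

(a) $z_\pi(q,x_r(q,B))\in B$;

(b) $x_r(q,B)$ contains *every* action of $O_r$ whose $q$-class is at least $B$.

By the pigeonhole principle there are levels $r_0<\dots<r_n$ in $[r_*,N)$ that give the same order $\le_q$ for each $q\in F$. For the other filter states choose any orders.

Now let $z$ and $u$ be as in the statement. We prove the following claim by induction on $j=0,\dots,n$.

> If $w$ is a node of length $n-j$, $q=q(w)$ and $B\le_q u(w)$, then $W(x_{r_j}(q,B))$ contains a tree agreeing with $z_w$ to depth $j$.

For $j=0$ any tree will do. Let $j\ge1$ and $\sigma=z(w)$. By (5) there are classes $B_i\le_{q^i}u(wi)$ with $u(w)=\sigma(B_1,\dots,B_k)$. Put $y_i=x_{r_{j-1}}(q^i,B_i)$.

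Since $r_{j-1}<r_j$, the action $(\sigma,y_1,\dots,y_k)$ belongs to $O_{r_j}$. By (a) its $q$-class is $u(w)$. By (b) it is therefore available at $x_{r_j}(q,B)$. By induction, each $W(y_i)$ contains a tree agreeing with $z_{wi}$ to depth $j-1$. Joining these trees under $\sigma$ proves the claim. This step includes the case $k=0$.

Finally, take $x=x_{r_n}(q_0,B)$. The claim provides $z'\in W(x)$. The tree $z''=z_\pi(q_0,x)$ lies in $B$ by (a), and

$$\varphi(z'')\le v^*(x)+\delta\le\varphi(z')+\delta.\qquad\square$$

*Proof of Theorem 2.9.* By Proposition 2.8 it remains to construct models when $\delta=\delta(\varphi)$ is finite.

*Setting (T).* We look for total preorders $\preceq_q$ on $Z$ such that

$$z_i\preceq_{q^i}z_i'\text{ for all }i\ \Longrightarrow\ \sigma(z_1,\dots,z_k)\preceq_q\sigma(z_1',\dots,z_k'),\tag{6}$$

$$z\preceq_{q_0}z'\ \Longrightarrow\ \varphi(z)\le\varphi(z')+\delta.\tag{7}$$

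Each instance of totality, transitivity, (6) or (7) involves finitely many comparisons. By propositional compactness it is enough to satisfy the instances that involve only trees from a finite non-empty set $E$. We may assume that $E$ is closed under taking subtrees.

Let $\Sigma'$ consist of the labels used in $E$. Take as classes the singletons of $E$ and, if there are other trees over $\Sigma'$, the set of all of them. This is a classification because $E$ is closed under subtrees. Apply Lemma 2.10 with $n$ greater than the length of every node of every tree in $E$.

Let $u_q(z)$ be the root value that (5) gives to $z$ when the filter starts at $q$. Define $z\preceq_q z'$ by $u_q(z)\le_q u_q(z')$. These are total preorders satisfying (6). Induction on $z$ in (5) gives $[z]\le_q u_q(z)$. So if $z\preceq_{q_0}z'$ in $E$, then $\{z\}\le_{q_0}u_{q_0}(z')$. The only tree agreeing with $z'$ to depth $n$ is $z'$ itself. The lemma therefore gives (7).

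Thus the preorders exist on all of $Z$. Let $L_q$ be the chain of equivalence classes of $\preceq_q$. By (6), joining trees under a label defines monotone maps $Q_{q,\sigma}$, and the root value of a tree is its own equivalence class. On the class of $z$ put

$$g=\sup\{\varphi(z'):z'\preceq_{q_0}z\}.$$

By (7) this is a $\delta$-model.

*Setting (C).* Fix $\omega>0$. By uniform continuity we can choose $n$, a finite set $\Sigma'$, and a rounding $\sigma\mapsto\hat\sigma\in\Sigma'$ with the following properties. The rounding fixes $\Sigma'$ and does not change the filter update. Moreover, $|\varphi(z)-\varphi(z')|\le\omega$ whenever the rounded trees $\hat z$ and $\hat z'$ agree to depth $n$.

Agreement to depth $n$ is a classification. Take the orders given by Lemma 2.10, put $Q_{q,\sigma}=Q_{q,\hat\sigma}$, and define

$$g(A)=\sup\{\varphi(z):\ [\hat z]\le_{q_0}A\}.$$

Let $u$ satisfy (1) on $z$ at all nodes of length less than $n$. Replace the subtree of $\hat z$ at each node $w$ of length $n$ by a tree of class $u(w)$. Working upwards with (5), the class of each subtree of the new tree at a node of length at most $n$ is at most the value of $u$ there. At the root this says $[\hat z]\le_{q_0}u(\emptyset)$. Hence $\varphi(z)\le g(u(\emptyset))$.

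Conversely, suppose that the rounding of a tree $\zeta$ lies in a class $B\le_{q_0}u(\emptyset)$. Applying the lemma to $\hat z$ gives

$$\varphi(\zeta)\le\varphi(z'')+\omega\le\varphi(z')+\delta+\omega\le\varphi(z)+\delta+2\omega.$$

We have obtained a $(\delta+2\omega)$-model with finite chains. □

COROLLARY 2.11 *In both settings $\delta(-\varphi)=\delta(\varphi)$. If this number is finite, every game has filter strategies $\alpha,\beta$ satisfying (3) with $\varepsilon=\delta(\varphi)$.*

*Proof.* In (T) the second assertion follows directly from Theorem 2.9 and Proposition 2.8. In (C), for each $\varepsilon>\delta(\varphi)$, the pairs satisfying (3) form a non-empty closed subset of a compact space. These subsets are nested, so their intersection is non-empty.

Games in which the minimizer has no choice give $\delta(-\varphi)\le\delta(\varphi)$. Replacing $\varphi$ by $-\varphi$ gives equality. □

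Thus a bound on the price in one-player minimization problems holds unchanged for both players in turn-based games. With the labels of Example 2.3, these include turn-based stochastic games and robust problems with finite rectangular uncertainty sets.

Theorem 2.9 also yields lower bounds without the construction of hard problems.

EXAMPLE 2.12 *For the rover, the worst-case factor of stationary policies is exactly $2-1/K$.* Give each positive number a label of arity one and a label of arity zero. Finite trees are then non-empty sequences of shocks. Let $S$ be the sum of the $K$ largest entries, or of all entries if there are fewer, and put $\varphi=\log S$.

For the upper bound, start from $0$ and apply $Q_c(v)=v+(c-v/K)^+$ from the last entry to the first. This map is monotone. For every $\tau\ge0$, induction shows that the final value satisfies

$$v\le K\tau+\sum_t(c_t-\tau)^+.$$

Taking for $\tau$ the $K$th largest entry, or $0$ if there is none, gives $v\le S$.

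Among the entries counted in $S$, the first one processed leaves a value at least as large as itself. Each later one, $c$, adds at least $c-v/K$. Hence $v\ge S-(K-1)v/K$. So $g(v)=\log((2-1/K)v)$ gives a $\log(2-1/K)$-model.

For the lower bound, consider any $\log\rho$-model, with root values $u$. By (2), $u(z)\le u(z')$ implies $S(z)\le\rho S(z')$. Write $1^N$ for a sequence of $N$ ones. The values $u(1^N)$ are iterates of a monotone map, so they are non-decreasing or non-increasing in $N$. Hence each one-entry sequence $a$ is of one of two kinds:

- *low*, if $u(a)\le u(1^N)$ for all large $N$;
- *high*, if $u(a)>u(1^N)$ for all large $N$.

Numbers below $K/\rho$ are low, and numbers above $\rho K$ are high. Therefore some $a_*>0$ lies in the closure of both kinds. For low $a$, high $a'$ and large $N$,

$$u(1^{K-1}a)\le u(1^{N+K-1})\le u(a').$$

It follows that $a+K-1\le\rho\min(K,a')$. Letting $a,a'\to a_*$ gives

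$$\rho\ge\frac{a_*+K-1}{\min(K,a_*)}\ge2-\frac1K.$$

By Theorem 2.9, $\delta_s(\varphi)=\log(2-1/K)$.

**Contractive Models.** From now on we work in setting (C). For Markovian policies, contraction can be required at no cost.

COROLLARY 2.13 *For every $\gamma\in(0,1)$, the price $\delta_m(\varphi)$ is the infimum of those $\varepsilon$ for which $\varphi$ has a contractive $\varepsilon$-model of index $\gamma$ over the clock.*

*Proof.* Take the model constructed in Theorem 2.9 and identify its chains with $\{0,\dots,J-1\}$. Recall that (2) was proved using (1) only at nodes of length less than $n$. Put $\lambda_t=(\gamma/J)^{n-t}/J$. On $[0,1]^k$ define $Q'_{t,\sigma}=0$ for $t\ge n$, and for $t<n$ define

$$Q'_{t,\sigma}(s)=\max_{A\in\{0,\dots,J-1\}^k}\Big[\lambda_tQ_{t,\sigma}(A)-\gamma\max_i(\lambda_{t+1}A_i-s_i)^+\Big].$$

These maps are monotone and $\gamma$-Lipschitz, with values in $[0,1]$. Since $\gamma\lambda_{t+1}=J\lambda_t$, they satisfy $Q'_{t,\sigma}(\lambda_{t+1}A)=\lambda_tQ_{t,\sigma}(A)$. Hence any monotone $g'$ with $g'(\lambda_0A)=g(A)$ gives a model with the same error bound. The opposite inequality is Proposition 2.8. □

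A stationary model cannot rescale its values from stage to stage. One scale must make all the maps contract, in all their arguments simultaneously. The next theorem constructs such a scale.

THEOREM 2.14 *For a criterion in setting (C), the following are equivalent.*

*(i) Every problem has a stationary policy that is optimal from all states among all policies.*

*(ii) For every $\varepsilon>0$ the criterion has a contractive $\varepsilon$-model over the one-state filter. The index may depend on $\varepsilon$.*

*Proof.* Condition (i) says that $\delta_s(\varphi)=0$, so (ii) implies (i) by Proposition 2.8. Assume (i). The first step adapts Kozachinskiy's argument for words [7].

*Step 1: a continuous recursion.* A *context* $C$ is a tree with one subtree removed, at depth $d(C)\ge0$. Inserting $z$ in its place gives $C[z]$.

In any model, the root value of the least evaluation of $C[z]$ is a monotone function of that of $z$. By Theorem 2.9 there are models with errors tending to zero. Hence, for any $z$ and $z'$, either $\varphi(C[z])\le\varphi(C[z'])$ for all $C$, or the reverse inequality holds for all $C$.

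Choose a sequence of contexts $C_j$ that is dense for every position of the removed subtree, and put

$$\psi(z)=\sum_j2^{-j}\varphi(C_j[z]).$$

Then $\psi$ is continuous, and $\psi(z)\le\psi(z')$ holds exactly when $\varphi(C[z])\le\varphi(C[z'])$ for all $C$. On the compact set $Y=\psi(Z)$ the equations

$$F_\sigma(\psi(z_1),\dots,\psi(z_k))=\psi(\sigma(z_1,\dots,z_k)),\qquad G(\psi(z))=\varphi(z)$$

therefore define monotone maps. A continuous surjection between compact metric spaces is a quotient map. So $G$ is continuous, and $F_\sigma(u)$ is jointly continuous in $(\sigma,u)$.

*Step 2: two uniform estimates.* Let $\omega_d$ be the largest difference of $\psi$ between trees that agree to depth $d$. Then $\omega_d\to0$.

(a) There is $\rho>0$ with the following property. If values $c(w)\in Y$ satisfy

$$|c(w)-F_{z(w)}(c(w1),\dots,c(wk))|\le5\rho$$

at all nodes of $z$, then $|G(c(\emptyset))-\varphi(z)|\le\varepsilon/2$.

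Otherwise compactness would give an exact solution $c$ on some tree $z$ with $c(\emptyset)\ne\psi(z)$. For each $d$, graft trees of $\psi$-value $c(w)$ at the nodes $w$ of length $d$. The resulting tree has $\psi$-value $c(\emptyset)$. Thus $|c(\emptyset)-\psi(z)|\le\omega_d$ for every $d$, a contradiction.

(b) The finite compositions of the maps $F_\sigma$, including the identity, are uniformly equicontinuous in the sup-norm of their arguments.

Indeed, changing all arguments at depth at least $d$ changes the value by at most $\omega_d$. For the remaining arguments, use the uniform continuity of at most $d$ layers of $F$.

Fix $\rho$ as in (a). By (b), choose $\theta>0$ so that moving each argument of any composition by at most $2\theta$ moves its value by at most $\rho$.

*Step 3: blocks.* A *gap* is a bounded component of $\mathbb R\setminus Y$. Call it *long* if its length is at least $\theta$. Contexts act monotonically on $Y$ by $C\psi(z)=\psi(C[z])$.

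For $y\le y'$ in $Y$, let $\kappa(y,y')$ be the largest value of $d(C)+1$ for which $[Cy,Cy']$ contains a long gap. Put $\kappa(y,y')=0$ if there is no such context. The function $\kappa$ is bounded, because $Cy'-Cy\le\omega_{d(C)}$. We have

$$\kappa(y,y'')=\max\{\kappa(y,y'),\kappa(y',y'')\}\qquad(y\le y'\le y''),\tag{8}$$

$$\kappa(F_\sigma u,F_\sigma u')\le\big(\max_i\kappa(u_i,u_i')-1\big)^+\qquad(u\le u').\tag{9}$$

Equation (8) holds because $Cy'\in Y$ cannot split a gap. For (9), change one coordinate at a time and use (8). A context that witnesses a long gap for the output then gives a witnessing context for that coordinate which is one level deeper.

By (8), the condition $\kappa=0$ partitions $Y$ into order-convex sets, which we call *blocks*. By (b) they are relatively open, so they are finite in number and compact. No long gap lies between two points of one block. By (9), each $F_\sigma$ maps a product of blocks into a single block.

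*Step 4: the scale.* Start with all pairs $(y,y')$ that lie in a common block and satisfy $y\le y'\le y+2\theta$. Close this set under the operations that send $k$ pairs $(u_i,u_i')$ to $(F_\sigma u,F_\sigma u')$. Each pair of the resulting set $\mathcal P$ lies in one block and satisfies $y\le y'\le y+\rho$. Define

$$R(y)=\sup\{p':\ (p,p')\in\mathcal P,\ p\le y\}.$$

The map $R$ is monotone, preserves blocks, and satisfies $y\le R(y)\le y+\rho$. Approximate each $R(u_i)$ by second coordinates of pairs in $\mathcal P$. The closure property of $\mathcal P$ and the continuity of $F_\sigma$ give

$$F_\sigma(Ru_1,\dots,Ru_k)\le R(F_\sigma u).\tag{10}$$

Since blocks have no long gaps, either $R(y)\ge y+\theta$ or $R(y)$ is the maximum of its block. Iterating $R$ from the minimum of a block therefore reaches its maximum in finitely many steps. Let $b_0<\dots<b_M$ be all the points obtained in this way, from all blocks. Let $j(y)$ be the least index with $y\le b_{j(y)}$. For $y\le y'$ in one block, monotonicity of $R$ gives

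$$y'\le R^{\,j(y')-j(y)+1}(y),\qquad y'\le R^{\,d}(y)\ \Longrightarrow\ j(y')\le j(y)+d.\tag{11}$$

For a gap $e$ between consecutive blocks, let $\kappa(e)\ge1$ be the value of $\kappa$ at its endpoints. There are at most $M$ such gaps. With $N=4M+5$, define

$$h(y)=j(y)+\sum_{e\text{ below }y}N^{\kappa(e)}.$$

This function is monotone, and it takes consecutive integer values on the points $b_j$ of each block. Since $N>4$, (11) implies

$$|h(y)-h(y')|\le4\ \Longrightarrow\ |y-y'|\le5\rho.\tag{12}$$

Let $u\le u'$ and $D=\max_i(h(u_i')-h(u_i))$. We claim that

$$h(F_\sigma u')-h(F_\sigma u)\le\begin{cases}D+1&\text{if }u_i,u_i'\text{ share a block for every }i,\\ D/2&\text{otherwise.}\end{cases}\tag{13}$$

In the first case, (11) gives $u_i'\le R^{D+1}u_i$. Iterating (10) gives $F_\sigma u'\le R^{D+1}F_\sigma u$, and (11) applies again.

In the second case, let $r=\max_i\kappa(u_i,u_i')\ge1$. By (8), $D\ge N^r$. By (8) and (9), the left side of (13) is at most $M+MN^{r-1}\le N^r/2$.

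*Step 5: the contraction.* Put $H=\max h$ and $\gamma=1-1/(H+2)\ge1/2$. Let $\underline h(y)$ be the value of $h$ at the minimum of the block of $y$, and let $\tilde h=\max(h-2,\underline h)$. On $[0,H]^k$ define, by the standard Lipschitz extension formula,

$$Q_\sigma(s)=\sup_{u'\in Y^k}\Big[\tilde h(F_\sigma u')-\gamma\max_i(h(u_i')-s_i)^+\Big].$$

This map is monotone and $\gamma$-Lipschitz, with values in $[0,H]$. We show that

$$\tilde h(F_\sigma u)\le Q_\sigma(h(u_1),\dots,h(u_k))\le h(F_\sigma u).\tag{14}$$

The first inequality follows by taking $u'=u$. For the second, replacing $u'$ by its coordinatewise maximum with $u$ cannot decrease the bracket. So we may assume $u'\ge u$, and we must prove $\tilde h(F_\sigma u')\le h(F_\sigma u)+\gamma D$.

In the second case of (13) this follows from $\tilde h\le h$ and $\gamma\ge1/2$. In the first case, $\underline h(F_\sigma u')=\underline h(F_\sigma u)\le h(F_\sigma u)$. Also, since $(1-\gamma)D\le1$,

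$$h(F_\sigma u')-2\le h(F_\sigma u)+D-1\le h(F_\sigma u)+\gamma D.$$

This proves (14).

Let $s$ be the unique evaluation of a tree $z$ under $Q$. By (14), the values $h(\psi(z_w))$ satisfy (1) with $\ge$. Applying (14) to the minima of the blocks shows that the values $\underline h(\psi(z_w))$ satisfy (1) with $\le$. Hence

$$\underline h(\psi(z_w))\le s(w)\le h(\psi(z_w)).$$

Consequently $\lfloor s(w)\rfloor=h(c(w))$ for some $c(w)\in\{b_0,\dots,b_M\}$. Rounding at $w$ contributes an error of at most $1$, rounding at its children at most $1$, and (14) at most $2$. Thus

$$\big|h(c(w))-h\big(F_{z(w)}(c(w1),\dots,c(wk))\big)\big|\le4.$$

By (12) and (a), $|G(c(\emptyset))-\varphi(z)|\le\varepsilon/2$. Therefore

$$g(s)=\varepsilon/2+G\big(\max\{b_j:\ h(b_j)\le s\}\big)$$

completes a contractive $\varepsilon$-model. □

The next example shows that, for stationary policies with a positive price, contraction cannot be required in (4).

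EXAMPLE 2.15 Let $k=1$ and $\Sigma=\{b,c,f,t_1,t_2,t_3\}$. Put $\varphi=-1$ on words beginning with $t_1fb$, $t_2b$ or $t_3c$. Put $\varphi=1$ on words beginning with $t_1b$, $t_2c$ or $t_3fc$. Put $\varphi=0$ elsewhere.

On the chain $\{0,1,2,3\}$ let $Q_b\equiv1$ and $Q_c\equiv2$. Let $Q_{t_i}(u)=3$ if $u\ge i$ and $Q_{t_i}(u)=0$ otherwise, and let $Q_f=Q_{t_2}$. With $g$ the indicator of $3$, this is a $1$-model.

Now take any $\varepsilon$-model with $\varepsilon<2$, and suppose it is contractive, with root values $u$. The three pairs of prefixes force

$$u(fbz)<u(bz)<u(cz)<u(fcz)$$

for every word $z$. So $Q_f$ increases a distance, a contradiction. Thus $\delta_s(\varphi)\le1$, while every contractive stationary model has error at least $2$.

**Final Remarks.** Suppose that $\Sigma$ is finite and that, in setting (C), $\varphi$ depends only on the first $n$ levels. Then the proof of Theorem 2.9 works with $\omega=0$. Although $\delta_s(\varphi)$ is a supremum over infinitely many problems, it can then be computed by a finite search. One tries every linear order on the trees truncated at depth $n$, and checks (2) for the maps (5) with all possible values at that depth.

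Equation (4) concerns the worst case over all problems built from the given labels, and an individual problem may have a smaller loss. Our proofs do not treat randomized policies, optimality from a single initial state, or discontinuous infinite-horizon criteria such as the long-run average. We also leave open whether contractive stationary models always come within a constant multiple of $\delta_s$. By Example 2.15, such a constant would have to be at least $2$.
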